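# Removing the Non-Truthful Phase from Interpolation Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interpolation mechanism, as defined by Braverman, Mao and Weinberg, uses a non-truthful first phase to choose a truthful mechanism, which is then run. Their lower bounds treat second phases one class at a time. We give general reductions that remove the first phase.

Consider $n$ bidders and $m$ items, with submodular, XOS, subadditive or general valuations. Suppose the total communication is polynomial and the first phase has $\mathrm{poly}(n)\,m^{1-\delta}$ bits, for some fixed $\delta>0$. If the second phase is universally truthful, we obtain a mechanism that is *exactly* truthful in expectation and has polynomial expected communication. If the second phase is only truthful in expectation, we obtain a polynomial-communication mechanism in which no lie gains more than an inverse-polynomial $\varepsilon$. On valuations bounded by 1, both mechanisms keep, up to an additive $\varepsilon$, the approximation ratio that the original has on polynomially more items.

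In particular, a constant-factor interpolation mechanism of the first kind would give a constant-factor truthful-in-expectation auction. The second reduction also covers price of anarchy bounds that hold at approximate correlated equilibria of a priori learnable mechanisms. Neither reduction is computationally efficient.

## 1 Introduction

With polynomial communication, welfare in a combinatorial auction with subadditive bidders can be approximated within a factor of two [Fei09]. Known truthful mechanisms do worse. The best ratios in the literature are $O(\log\log m)$ for XOS bidders [RS26] and $O((\log\log m)^3)$ for subadditive bidders [AKS21]. For two XOS bidders, deterministic truthful mechanisms provably cannot match algorithms [AKSW20].

Braverman, Mao and Weinberg [BMW16] proposed relaxing truthfulness slightly. In an *interpolation mechanism*, a short non-truthful exchange determines which truthful mechanism to run. If each bidder sends one simultaneous message of $O(\log m)$ bits, the mechanism is *a priori learnable*: bidders have few enough strategies to minimize regret over all of them. The motivating example is the single-bid auction [DMSW15]. The hope was that some mechanism of this form would reach a constant approximation.

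Their paper asks what the first phase can buy. It gives lower bounds for single-price, non-adaptive posted-price, maximal-in-range, value query and computationally efficient second phases. These bounds use the structure of each class, and the last three reopen earlier impossibility proofs. None addresses a second phase restricted only in its communication.

We show that a general answer is possible. A short first phase can be removed, in the senses stated below, without knowing anything about how the second phase works.

The construction hides the real auction among many decoy auctions and runs the interpolation mechanism on their union. A short first phase then says almost nothing about the real auction. This alone does not give truthfulness. The first phase might announce a parity of all the auctions, so that given the announcement, the decoys depend strongly on the real valuations. We also cannot guess the announcement, because the mechanism selected by $B$ bits may perform well on only a $2^{-B}$ fraction of inputs. Our main lemma shows that the padded allocation rule is nevertheless almost a subgradient of a convex function, which is the property that truthfulness requires.

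### 1.1 Our Results

Call a family of mechanisms *short* if the second phase is chosen by $\mathrm{poly}(n)\,m^{1-\delta}$ bits for a fixed $\delta>0$. Every a priori learnable family is short.

**Universally Truthful Second Phases.** A short interpolation mechanism with polynomial communication and a universally truthful second phase yields an exactly truthful-in-expectation mechanism with polynomial expected communication (Theorem 2). On bounded valuations, the new mechanism has the ratio of the original on $\mathrm{poly}(n,m,1/\varepsilon)$ items, with additive loss $\varepsilon$. On arbitrary valuations it loses a constant factor.

**Truthful-in-Expectation Second Phases.** For these, we obtain the same guarantee on bounded valuations with a mechanism that is truthful up to $\varepsilon$ (Theorem 1). Only the *name* of the chosen mechanism must be short. The process that chooses it may use any polynomial amount of communication.

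**Price of Anarchy and Stability.** Learning dynamics are one such process. Theorem 1 therefore applies to a priori learnable mechanisms whose price of anarchy bound holds at approximate correlated equilibria. For a fixed number of bidders, it applies to their price of stability at any solution concept.

**Value Query Mechanisms.** Suppose that both the choice and the second phase use polynomially many value queries. Then no short mechanism has a subpolynomial ratio for submodular bidders, even with a truthful-in-expectation second phase (Theorem 3). A choice of $O(m\log n)$ bits achieves ratio 2, so the exponent in the definition of "short" is optimal in this model.

**Techniques.** The main new ingredient is Lemma 1. Its proof borrows random erasures from anchored parallel repetition [BVY17], conditioning on random samples from pinning arguments [Mon08, RT12], and leave-one-out stability from learning theory [BE02]. Theorem 2 adapts Dobzinski's taxation and menu reconstruction arguments [Dob16]. Sampled payments appear in [APTT03], corrections for rare infeasibility in [DFK10], and Bernoulli factories for exact incentives in [DHKN17].

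### 1.2 Discussion and Future Work

Our results reduce the search for a constant-factor interpolation mechanism to the search for a truthful, or almost truthful, one. They do not decide whether either exists. Interpolation may also still buy simplicity: our mechanisms come from the minimax theorem, use unbounded local computation, and are not posted-price mechanisms.

We leave two strengthenings open. Can a universally truthful second phase be turned into a universally truthful mechanism? Can the $\varepsilon$ in the incentives of Theorem 1 be removed?

## 2 Preliminaries

There are $n\ge2$ bidders and $m\ge2$ items. Valuations are monotone, vanish on $\emptyset$, and belong to a class $\mathcal V$, which is submodular, XOS, subadditive or unrestricted. A valuation is *bounded* if $v([m])\le1$. We write $\mathrm{OPT}$ for the optimal welfare.

As in [BMW16], *truthful* means truthful in expectation. A mechanism is *$\varepsilon$-truthful* if no false report raises expected utility by more than $\varepsilon$, whatever the others report. These are properties of the randomized map from reported valuations to allocations and payments. The *communication* of a mechanism is the number of broadcast bits needed to sample this map, with public and private coins. We do not consider deviations within a protocol, such as tampering with coins.

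### 2.1 Interpolation and Selection Mechanisms

The mechanism we start from sells $N$ items. Our assumptions on it concern only *grid* valuations, whose values are multiples of $2^{-4N}$ and at most $2^{4N}$.

**Definition 1** (Selection Mechanism). A *$B$-bit selection mechanism*, $B\ge1$, consists of truthful mechanisms $M_\tau$ for $\tau\in\{0,1\}^B$ and a *selector* that maps each valuation profile to some $\tau$. Both may depend on a public random string $\omega$. Its communication includes both selecting $\tau$ and running $M_\tau$. It has *ratio* $\alpha\ge1$ if its expected welfare is at least $\mathrm{OPT}/\alpha-1$ whenever all values are at most $N$.

**Definition 2** (Interpolation Mechanism). An *interpolation mechanism* is a selection mechanism in which $\tau$ is the entire transcript of the selector's protocol.

Definition 2 is the model of [BMW16], with the bidders following the first-phase strategies that witness the approximation guarantee. Given $\omega$, the profiles that produce $\tau$ then form a product set $A_1(\tau)\times\dots\times A_n(\tau)$.

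The second phase is *universally truthful* if, given $\omega$, each $M_\tau$ is a deterministic protocol whose transcript determines the outcome. In this case we make the usual assumptions that $M_\tau$ is individually rational and charges nonnegative prices on the grid.

### 2.2 From Equilibria to Selectors

In a complete-information equilibrium, a bidder's action can depend on the whole profile. We therefore treat equilibria through Definition 1. Bidders are assumed to play the second phase truthfully.

Consider an a priori learnable mechanism with polynomially bounded payments. It has *robust price of anarchy* $\alpha$ if, for some constant $c$, every $(nN)^{-c}$-approximate correlated equilibrium has welfare at least $\mathrm{OPT}/\alpha-1/2$ whenever all values are at most $N$.

**Observation 1.** *An a priori learnable mechanism with communication $C$ and robust price of anarchy $\alpha$ gives an $O(n\log N)$-bit selection mechanism with ratio $\alpha$ and communication $C\cdot\mathrm{poly}(n,N)$. If it only has price of stability $\alpha$, at any nonempty solution concept, the same holds with communication $C\cdot N^{O(n)}$. If the second phase uses only value queries, so do these selectors.*

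*Proof.* For the first claim, simulate no-swap-regret learning [BM07], estimating utilities by running the second phase. After polynomially many rounds, the empirical play is an approximate correlated equilibrium except with probability $1/(2nN)$. Output the actions of a random round. For the second, estimate the welfare of every $M_\tau$ by sampling and output the best. No equilibrium does better than the best $\tau$. ∎

### 2.3 Potentials and Perturbations

Let $\Omega=2^{[m]}$. We view valuations as vectors in $\mathbb R^\Omega$ and lotteries as points of the simplex $\Delta$ on $\Omega$.

A *potential* is a convex nondecreasing function $U:\mathbb R^\Omega\to\mathbb R$ with $U(v+a\mathbf 1)=U(v)+a$. It is 1-Lipschitz in $\|\cdot\|_\infty$, and its subgradients are lotteries. Suppose a bidder who reports $v$ receives some $y\in\partial U(v)$ at price
$$\langle v,y\rangle-U(v)+U(0).$$
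By the subgradient inequality, this offer is truthful and individually rational, and the price is nonnegative.

For $v\in[0,1]^\Omega$ and $x\in\Delta$, define
$$\mathrm{gap}(U,v,x)=\max_{w\in[-1,2]^\Omega}\big(U(v)+\langle w-v,x\rangle-U(w)\big).$$
The gap lies in $[0,4]$ and is convex in $(U,x)$. It is 2-Lipschitz in $x$ for $\|\cdot\|_1$, and in $v$ for $\|\cdot\|_\infty$. Hence, for distributions $\mu,\mu'$ on an index $s$,
$$\mathrm{gap}(\mathbb E_{\mu'}U_s,\,v,\,\mathbb E_\mu x_s)\le\mathbb E_\mu\,\mathrm{gap}(U_s,v,x_s)+4\|\mu-\mu'\|_1.\tag{1}$$

Let $\psi_m(S)=m+(m-1)+\dots+(m-|S|+1)$.

**Observation 2.** *If $h\in\mathbb R^\Omega$ takes values in an interval of length $a$, then $h-h(\emptyset)+2a\psi_m$ is a submodular valuation. Its marginals are at least $a$ and its values are at most $2am^2$.*

*Proof.* The first and second differences of $h$ are at most $a$ and $2a$ in absolute value. The first differences of $\psi_m$ are at least 1, and its second differences equal $-1$. ∎

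Each of our classes contains the submodular valuations and is closed under sums. Given $\gamma\in[m/N,1]$ and a bounded $v\in\mathcal V$, obtain $\bar v$ by rounding $(1-\gamma/2)v$ down to the grid and adding $2^{1-4N}\psi_m$. Then $\bar v$ is a bounded grid valuation in $\mathcal V$, and $\|v-\bar v\|_\infty\le\gamma$.

## 3 Truthful-in-Expectation Second Phases

This section allows an arbitrary selector and arbitrary truthful second phases.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\varepsilon\in(0,1/2]$ and $K\ge B(nm/\varepsilon)^c$. Suppose a $B$-bit selection mechanism for $n$ bidders and $N=Km$ items has ratio $\alpha$ and communication $C$. Then there is an $\varepsilon$-truthful mechanism for $n$ bidders with bounded valuations on $m$ items, with expected welfare at least $\mathrm{OPT}/\alpha-\varepsilon$ and communication $C\cdot\mathrm{poly}(n,m,1/\varepsilon)$.*

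*Its payments lie in $[0,1]$, and truthful reporting has expected utility at least $-\varepsilon$. It suffices that each $M_\tau$ be 1-truthful. The statement also holds with value queries in place of communication.*

The proof rests on a lemma about one bidder who faces $K$ blocks of $m$ items. Fix $z^1,\dots,z^K\in[0,1]^\Omega$. The bidder's type is $W=(W^1,\dots,W^K)$, where
$$W^l=e^lz^l+\xi^l.$$
All the $e^l$ and $\xi^l$ are independent. The bit $e^l$ is zero with probability $\gamma\le1/2$. The noise $\xi^l$ has a fixed law with finite support in $[-\frac12,\frac12]^\Omega$.

A function $\tau(W)\in\{0,1\}^B$ chooses a *menu*, which is a finite list of pairs $(D,p)\in\Delta^K\times\mathbb R$. The utility of an entry is $\sum_l\langle W^l,D^l\rangle-p$. The bidder receives an entry of menu $\tau(W)$ whose utility is within 1 of the best. Write $D(W)$ for its lotteries.

**Lemma 1.** *If $K\ge Bm^3\gamma^{-8}$, there are potentials $U_{k,\tau}$ such that*
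$$\frac1K\sum_k\mathbb E_\tau\,\mathrm{gap}\big(U_{k,\tau},\,z^k,\,\mathbb E[D^k(W)\mid\tau]\big)=O(\gamma),\tag{2}$$
$$\frac1K\sum_k\big\|\mathrm{law}(\tau)-\mathrm{law}(\tau\mid e^k=0)\big\|_1=O(\gamma).\tag{3}$$
*The potential $U_{k,\tau}$ does not depend on $z^k$. It is determined by $k$, the other blocks $z^{-k}$, menu $\tau$, the set of types mapped to $\tau$, and the restriction of $D(\cdot)$ to that set.*

Appendix A proves this lemma. The next one turns guarantees for an average block into worst-case guarantees.

**Lemma 2.** *Let $Z$ be finite, and let $a\ge-n$ and $b\ge0$ be functions on $[K]\times Z^K$. Suppose that for every $z$, the averages of $a(k,z)$ and $b(k,z)$ over $k$ are at most $\rho\in(0,1]$. Then there is a distribution over pairs $(k,z^{-k})$ such that, whichever element of $Z$ is inserted as $z^k$,*
$$\mathbb E\,a\le2\sqrt\rho,\qquad\mathbb E\,b\le(n+2)\sqrt\rho.$$

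*Proof.* Consider the zero-sum game in which we choose $(k,z^{-k})$, an adversary chooses the inserted element, and we lose $a+b/\sqrt\rho$. Against a mixed strategy $\mu$, choose $k$ uniformly and the other blocks independently from $\mu$. Then $z$ is independent of $k$, so our expected loss is at most $2\sqrt\rho$. By the minimax theorem, one distribution achieves this against every element. Now use $b\ge0$ and $a\ge-n$. ∎

*Proof of Theorem 1.* Let $\gamma=(\varepsilon/nm)^{c'}$ for a large constant $c'$, and choose $c$ so that Lemma 1 applies. Let $Z$ be the finite set of profiles of bounded grid valuations on $m$ items.

**The padded run.** Given $z\in Z^K$, draw independent bits $e_i^l$ as above. Give bidder $i$ the valuation $\sum_le_i^lz_i^l(S^l)$, where $S^l$ is the part of $S$ in block $l$, and run the selection mechanism. Let $x_i^k$ be the law of bidder $i$'s bundle in block $k$, and put
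$$a(k,z)=\mathrm{OPT}(z^k)/\alpha-\sum_i\langle z_i^k,x_i^k\rangle.$$
The padded market has expected optimum at least $(1-\gamma)\sum_k\mathrm{OPT}(z^k)$. So $a$ averages at most $n\gamma+1/K$ over $k$.

Fix $i$, $\omega$ and the other bidders' bits. Bidder $i$'s possible reports to $M_\tau$ define a menu, and Lemma 1 applies with zero noise. Let $U_i^k$ be the average of $U_{k,\tau}$ over $\omega$, the others' bits, and $\tau$ drawn conditionally on $e_i^k=0$. This potential does not depend on $z_i^k$. By (1), (2) and (3),
$$b(k,z)=\sum_i\mathrm{gap}(U_i^k,z_i^k,x_i^k)$$
averages $O(n\gamma)$ over $k$.

**The allocation.** Draw $(k,z^{-k})$ from Lemma 2. On reports $v$, set $z^k=\bar v$, perform the padded run, and allocate as in block $k$. A value query to a padded valuation needs one value query to $v_i$.

Write $x_i(v)$ for bidder $i$'s lottery and put $U_i=\mathbb E\,U_i^k$, which does not depend on $v_i$. For some $\zeta=O(n^{3/2}\sqrt\gamma)$ and every bounded profile $v$, the expected welfare is at least $\mathrm{OPT}/\alpha-\zeta$, and
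$$\mathrm{gap}(U_i,v_i,x_i(v))\le\zeta.\tag{4}$$

**The payments.** Fix the other reports and drop the index $i$. Let $J=\lceil\zeta^{-1/2}\rceil$. Applying (4) in both directions to consecutive points $jv/J$ gives
$$\Big|U(v)-U(0)-\frac1J\sum_{j=1}^J\langle v,x(jv/J)\rangle\Big|\le\frac1J+J\zeta=O(\sqrt\zeta).$$
So $O(1/\zeta)$ independent runs estimate $p(v)=\langle v,x(v)\rangle-U(v)+U(0)$ with expected error $O(\sqrt\zeta)$. By (4), $p(v)\in[-\zeta,1]$. Charge the estimate, rounded to precision $\zeta$ and clipped to $[0,1]$.

Truthful reporting earns $U(v)-U(0)\pm O(\sqrt\zeta)$. By (4), reporting $w$ earns at most
$$\langle v-w,x(w)\rangle+U(w)-U(0)+O(\sqrt\zeta)\le U(v)-U(0)+O(\sqrt\zeta).$$
For large $c'$, all the errors are at most $\varepsilon$. ∎

For a short family, the condition on $K$ reads $K^\delta\ge\mathrm{poly}(n,m,1/\varepsilon)$, so $N=\mathrm{poly}(n,m,1/\varepsilon)$ suffices. Observation 1 now gives the following.

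**Corollary 1.** *Suppose a priori learnable mechanisms with polynomial communication have robust price of anarchy at most a constant $\alpha$. Then for every $\varepsilon>0$, bounded valuations admit an $\varepsilon$-truthful mechanism with communication $\mathrm{poly}(n,m,1/\varepsilon)$ and expected welfare at least $\mathrm{OPT}/\alpha-\varepsilon$. For fixed $n$, the same follows from price of stability $\alpha$ at any nonempty solution concept.*

## 4 Universally Truthful Second Phases

For interpolation mechanisms with a universally truthful second phase, we can remove the error in the incentives.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $\varepsilon\in(0,1/2]$ and $K\ge B(nm/\varepsilon)^c$. Suppose a $B$-bit interpolation mechanism for $n$ bidders and $N=Km$ items has a universally truthful second phase, ratio $\alpha$ and communication $C$. Then there is a mechanism for $n$ bidders with bounded valuations on $m$ items that is exactly truthful in expectation and individually rational in expectation. Its expected welfare is at least $\mathrm{OPT}/\alpha-\varepsilon$, and its expected communication on every profile is $\mathrm{poly}(n,N,C)$.*

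Let $\theta$ be the largest power of two below $(\varepsilon/nm)^{c'}$, for a large constant $c'$. Put $\gamma=\theta^4$, and choose $c$ so that Lemma 1 applies.

We now use nonzero noise. Draw independent standard Gumbel variables $g(S)$ for $S\in\Omega$. Let $\xi(S)$ be $\theta^2g(S)$, clipped to $[-\theta,\theta]$ and rounded down to a multiple of $2^{-4N}$. Since $\Pr[|g(S)|>s]\le2e^{-s}$,
$$\Pr[\text{some coordinate is clipped}]\le\gamma,\qquad\mathbb E\|\xi-\theta^2g\|_\infty\le\gamma.\tag{5}$$

We need two more lemmas, both proved in Appendix B.

**Lemma 3.** *Use this noise in Lemma 1, and suppose every menu entry is a deterministic bundle. Let $y\in\partial U_{k,\tau}(v)$, where $v\in[0,1]^\Omega$ and $\|v-z^k\|_\infty\le\gamma$. Then every lottery $x$ satisfies*
$$\|x-y\|_1\le\theta^{-3}\,\mathrm{gap}(U_{k,\tau},z^k,x)+7\theta.$$

**Lemma 4.** *Fix $\omega$, $\tau$ and a bidder $i$. With $\mathrm{poly}(n,N,C)$ bits, the other bidders can make public a price function $q:2^{[N]}\to\mathbb R$ that depends only on their valuations and has the following property. If $i$'s grid valuation $V$ has marginals at least $\theta$ and values at most $N$, then the bundle that $M_\tau$ gives to $i$ maximizes $V-q$.*

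*Proof of Theorem 2.* Define $Z$ and $a(k,z)$ as before. In the padded run, now put $W_i^l=e_i^lz_i^l+\xi_i^l$ and give bidder $i$ the valuation
$$\widehat W_i(S)=\sum_l\big(W_i^l(S^l)-W_i^l(\emptyset)+4\theta\psi_m(S^l)\big).$$
By Observation 2, this is a grid valuation in $\mathcal V$ that meets the conditions of Lemma 4. It exceeds the noiseless valuation by between 0 and $4\theta m^2$ per block. So $a$ averages $O(nm^2\theta)$ over $k$.

Fix $\omega$ and $W_{-i}$, and let $q_i$ be the price function of Lemma 4 for $M_\tau$. Apply Lemma 1 with menu $\tau$ offering each bundle $S$ at price $q_i(S)-4\theta\sum_l\psi_m(S^l)$. Let $D(W_i)$ be the lexicographically first maximizer of $\widehat W_i-q_i$. If $\tau$ is consistent with $W_{-i}$, the types mapped to $\tau$ are those with $\widehat W_i\in A_i(\tau)$. Therefore $U_{k,\tau}$ is determined by $(k,z^{-k},\omega,\tau,q_i)$. Write $U_i$ for the potential that these data define.

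**A trial.** Given $(k,z^{-k})$ and reports $v$, do the following.

1. Publicly draw $(\omega,\tau)$ from its law in the padded run with $z^k=0$.
2. Set $z^k=\bar v$. Each bidder privately draws $W_i$ conditionally on $\widehat W_i\in A_i(\tau)$, or unconditionally if this event has probability zero.
3. For each $i$, the other bidders make $q_i$ public.
4. Bidder $i$ finds the block-$k$ part $S_i$ of $D(W_i)$. It also computes the law $x_i$ of $S_i$ over its own draw in step 2, with $q_i$ held fixed.
5. Bidder $i$ computes a canonical $y_i\in\partial U_i(v_i)$. Given $S_i$, it draws a bundle $T_i$ from a maximal coupling of $x_i$ and $y_i$. Its price is the one from Section 2.3, rounded without bias to $\{0,1\}$.

The law of $(\omega,\tau,W_{-i})$ does not depend on $v_i$. Given these variables, $U_i$ is fixed and $T_i$ has law exactly $y_i$. So each bidder faces an exactly truthful offer. However, the bundles $T_i$ may intersect, which we call a *collision*.

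**Collisions are rare.** We compare a trial with the padded run on $z$. Fix $\omega$. Let $P$ be the law of $\tau$ in that run, and $P_0$ its law in step 1. Transcripts correspond to product sets, so on the support of $P$,
$$\frac{P_0(\tau)}{P(\tau)}=\prod_ir_i(\tau),\qquad r_i(\tau)=\frac{P(\tau\mid e_i^k=0)}{P(\tau)}.$$
It follows that
$$d_{TV}(P,P_0)=\mathbb E_P\Big(1-\prod_ir_i\Big)_+\le\sum_i\mathbb E_P(1-r_i)_+=\sum_id_{TV}\big(P,\,P(\cdot\mid e_i^k=0)\big).$$
By (3), this averages $O(n\gamma)$ over $k$. When $\tau$ is drawn from $P$, step 2 gives exactly the types of the padded run. In that experiment, (2) and Lemma 3 show that $\Pr[T_i\ne S_i]$ averages $O(\theta)$.

By Lemma 4, $S_i$ is what $M_\tau$ gives bidder $i$ in block $k$, unless two maximizers of $\widehat W_i-q_i$ differ in that block. To bound this event, fix all randomness except $\xi_i^k$. For a fixed $\tau$, a tie between $S\ne S'$ forces one particular value of $\xi_i^k(S)-\xi_i^k(S')$. The Gumbel density is at most 1, so this happens without clipping with probability at most $2^{-4N}\theta^{-2}$. A union bound over all $\tau,S,S'$, together with (5), bounds the probability of a tie by
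$$2^{B+2m-4N}\theta^{-2}+\gamma\le2\gamma.$$

A trial can therefore be coupled with block $k$ of the padded run so that they differ with probability at most $b(k,z)$, where $b$ averages $O(n\theta)$ over $k$. This bound holds for all $v$ with $\bar v=z^k$.

From now on, each trial begins by drawing $(k,z^{-k})$ from Lemma 2. Put $\varepsilon'=\varepsilon/(n+1)$. For large $c'$, on every profile the collision probability $\beta$ is at most $\varepsilon'/(2n)$. The expected welfare, counting collisions as zero, is at least $\mathrm{OPT}/\alpha-\varepsilon'$.

**Repairing collisions.** Let $\lambda=(1-\varepsilon')n/\varepsilon'$, so that $\lambda\beta\le1/2$. Under this condition, a coin of bias exactly $\lambda\beta$ can be generated from an expected $O(\lambda)$ coins of unknown bias $\beta$ [Hub16]. Independent trials supply these coins. The mechanism is as follows.

- With probability $1-\varepsilon'$, run one trial and charge its prices. Allocate its bundles if there is no collision.
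- With probability $\varepsilon'$, choose a bidder $i$ uniformly and flip a coin of bias $\lambda\beta$. On heads, run fresh trials until one has a collision, and give $T_i$ to bidder $i$ alone. Charge nothing.

Bidder $i$ receives a nonempty bundle $S$ with probability
$$(1-\varepsilon')\Pr[T_i=S,\text{ no collision}]+\frac{\varepsilon'\lambda}{n}\Pr[T_i=S,\text{ collision}]=(1-\varepsilon')\Pr[T_i=S].$$
Its expected payment is also $1-\varepsilon'$ times that of a trial. So the mechanism is exactly truthful and individually rational. It runs $O(\lambda)$ trials in expectation. Since $\mathrm{OPT}\le n$, its expected welfare is at least $\mathrm{OPT}/\alpha-\varepsilon$. ∎

Random sampling removes the bound on valuations. In the next statement, sending one value or price counts as one unit of communication.

**Corollary 2.** *Suppose a short family of interpolation mechanisms has polynomial communication, universally truthful second phases and ratio $\alpha(n,N)$. Then all valuations in $\mathcal V$ admit a truthful-in-expectation $O(\alpha(n,N))$-approximation with polynomial expected communication, for some $N=\mathrm{poly}(n,m)$.*

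*Proof.* First extend the mechanism of Theorem 2, with $\varepsilon=1/(4n)$, to all valuations. A bidder receives and pays nothing if any other report is unbounded. If only bidder $i$'s report is unbounded, generate $U_i$ as in a trial. With probability $1-\varepsilon'$, sell $i$ a lottery in $\partial U_i(v_i)$ at its price. This extension is feasible and truthful.

With probability $1/2$, sell all the items together by a second-price auction. This suffices if $\alpha\ge n$, or if the top bidder values the items at $\mathrm{OPT}/2$ or more.

With the remaining probability, place each bidder in a sample with probability $1/2$. Let $s$ be the largest value for $[m]$ in the sample, and stop if it is zero or the sample is empty. Sampled bidders receive and pay nothing. Replace their valuations by zero, and run the extended mechanism in units of $s$.

Suppose the second-price auction does not suffice, and condition on the top bidder being sampled. All scaled valuations are then bounded, $s\le\mathrm{OPT}/2$, and the remaining bidders have expected optimum at least $\mathrm{OPT}/4$. The expected welfare is at least $\mathrm{OPT}/(4\alpha)-s/(4n)\ge\mathrm{OPT}/(8\alpha)$. ∎

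## 5 Value Query Mechanisms

Theorem 1 lets us transfer a lower bound without opening its proof. Dughmi and Vondrák [DV11, Theorem 5.1] give constants $\varepsilon_0,\gamma_0>0$ such that no mechanism for submodular bidders has all of the following properties, even when $m$ and $n$ are polynomially related:

- It makes polynomially many value queries and is an $m^{\gamma_0}$-approximation.
- It is individually rational and has nonnegative payments, both in expectation.
- Truthful reporting earns at least $1-\varepsilon_0$ times the expected utility of any lie.

**Theorem 3.** *No short family of selection mechanisms for submodular bidders has ratio $(nm)^{o(1)}$ if its selectors and second phases access the valuations only through polynomially many value queries.*

*Proof.* Suppose otherwise. Let $M$ be the mechanism of Theorem 1 with $\varepsilon=n^{-6}$. In the regime above, its ratio is $\alpha=n^{o(1)}$. Put $f=n^{-4}$.

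With probability $1/3$, run a second-price auction for all the items. With probability $1/3$, give all the items to a uniformly random bidder. Otherwise, sample as in Corollary 2 and measure values in units of $4s$.

In this last branch, an unsampled bidder gets nothing if another unsampled bidder values $[m]$ at $1/2$ or more. Otherwise, let $V$ be its own reported value for $[m]$, and assign it the best of these offers:

1. Nothing.
2. If $V\ge1/2$, all the items at price $1/2$.
3. If $f\le V\le1$, a lottery with entry fee $f$. The lottery gives the bidder its bundle and payment in $M$ with probability $1/4$, and all the items with probability $1/(4n)$.

All bidders share the event that $M$ is used, and the other $n$ events are disjoint from it and from each other. So the allocation is feasible. We estimate the utility of the third offer by independent runs, with expected error at most $\varepsilon$.

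A bidder with $V<f$ cannot gain by lying in this branch. Neither can a bidder with $V>1$, because the third offer is worth at most $V/2\le V-1/2$. For any other bidder, the gain from lying is $O(\varepsilon)=O(V/n^2)$, and truthful utility is at least $-O(V/n^2)$. The random gift contributes $V/(3n)$ to utility. So the last two properties above hold for large $n$.

When the top bidder is sampled, all values are at most $1/4$. Every bidder with $V\ge16nf$ then has utility at least $2f$ for the third offer, and is assigned it except with probability $O(n^{-2})$. The welfare lost to non-entry is therefore $O(s/n)=O(\mathrm{OPT}/n)$. The analysis of Corollary 2 gives an $O(\alpha)$-approximation, contradicting [DV11]. ∎

With $\lceil m\log_2(n+1)\rceil$ bits, a selector can name the greedy allocation, which is a 2-approximation [LLN01]. Theorem 3 is incomparable with the value query bound of [BMW16]. Their bound permits an arbitrary first phase, but its proof treats deterministic second phases and fewer than $m^{1/3}$ bits per bidder.

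**Corollary 3.** *No a priori learnable mechanism whose truthful-in-expectation second phase uses only polynomially many value queries has robust price of anarchy $(nm)^{o(1)}$ for submodular bidders.*

## A Omitted Proofs from Section 3

**Proof overview.** Conditioning on few bits barely changes expected utility. So the conditional allocation is an approximate subgradient of the unconditional expected utility. We tilt the blocks slightly to find an exact subgradient near it. We then show that the tilts can be chosen without knowing block $k$. This needs block $k$ to have little influence on the others, which we arrange by conditioning on some random samples.

### A.1 Notation

Information is measured in nats. For lotteries $x,y$, let
$$\chi(x,y)=\sum_S\frac{(x(S)-y(S))^2}{x(S)+y(S)},$$
with $0/0=0$. We use the standard inequalities
$$\|x-y\|_1^2\le2\chi(x,y)\le4\,\mathrm{KL}(y\|x).$$

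We also use the transportation form of the bounded differences inequality [BLM13]. Let $P$ be a product law on $K$ coordinates, and let $F$ change by at most 2 when one coordinate changes. Then for every $Q$,
$$|\mathbb E_QF-\mathbb E_PF|\le\sqrt{2K\cdot\mathrm{KL}(Q\|P)}.\tag{6}$$

Let $u_\tau(W)$ be the best utility in menu $\tau$. For $d\in(\mathbb R^\Omega)^K$, put
$$G_\tau(d)=\mathbb E\,u_\tau(W+d),$$
where $\tau$ is held fixed and $W$ is *not* conditioned. This function is convex, and its subgradients lie in $\Delta^K$. Finally, set
$$H=2Bm,\qquad t=\gamma^2/m,\qquad\varphi(s)=-s+\frac{s^2}{2t}.$$
We apply $\varphi$ to vectors coordinatewise. On $[-t,t]$ we have $|\varphi'|\le2$.

### A.2 Proof of Lemma 1

**Step 1: Probes.** A *probe* is a pair $(l,S)$, with $l$ uniform in $[K]$ and $S\sim D^l(W)$. Draw probes $\pi_1,\dots,\pi_B$ independently given $W$. Draw $J$ uniformly from $\{0,\dots,B-1\}$, and let $\sigma=(\tau,J,\pi_1,\dots,\pi_J)$.

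Given the probed indices, which are independent of $W$, the tuple $(\tau,\pi_1,\dots,\pi_B)$ has $B+Bm$ bits. Since the $e^k$ are independent,
$$I(W;\sigma)\le H,\qquad\sum_kI(e^k;\tau,\pi_1,\dots,\pi_B)\le H.\tag{7}$$

Let $\kappa_k=\|\mathrm{law}(\sigma)-\mathrm{law}(\sigma\mid e^k=0)\|_1$. Pinsker's inequality gives $I(e^k;\sigma)\ge\gamma\kappa_k^2/2$. So $\kappa_k$ averages at most $\sqrt{2H/(\gamma K)}=O(\gamma)$, which proves (3).

Call $(k,\sigma)$ *good* if $\Pr[e^k=0\mid\sigma]\ge\gamma/2$. Conditioning on $e^k=0$ at least halves the probability of each other $\sigma$. Hence $(k,\sigma)$ is bad with probability at most $\kappa_k$.

Put
$$x^l=\mathbb E[D^l(W)\mid\sigma],\qquad\tilde x_k^l=\mathbb E[D^l(W)\mid\sigma,e^k=0].$$
The second of these does not depend on $z^k$. By (7) and the chain rule,
$$\sum_kI(e^k;\pi_{J+1}\mid\sigma)\le H/B=2m.$$
At a good pair, the conditional information is at least $\frac{\gamma}{2K}\sum_l\mathrm{KL}(\tilde x_k^l\|x^l)$. Therefore
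$$\frac1K\sum_k\mathbb E\Big[\mathbf 1_{\rm good}\sum_l\chi(x^l,\tilde x_k^l)\Big]\le\frac{8m}{\gamma}.\tag{8}$$

**Step 2: A nearby exact subgradient.** Fix $\sigma$ and write $G=G_\tau$. The entry received is within 1 of optimal, so
$$u_\tau(W+d)\ge u_\tau(W)+\langle d,D(W)\rangle-1.$$
Take expectations given $\sigma$, and apply (6) to both utilities. For every $d$,
$$G(d)\ge G(0)+\langle d,x\rangle-R_\sigma,\qquad R_\sigma=1+2\sqrt{2K\cdot\mathrm{KL}\big(\mathrm{law}(W\mid\sigma)\,\|\,\mathrm{law}(W)\big)}.\tag{9}$$
By (7), $\mathbb E R_\sigma\le4\sqrt{KH}$.

Let $d_*$ minimize $G(d)+\sum_l\langle\varphi(d^l),x^l\rangle$ subject to $\|d\|_\infty\le t$. By first-order optimality, some $D_*\in\partial G(d_*)$ satisfies, in every coordinate $(l,S)$,
$$\big(D_*+x\,\varphi'(d_*)\big)(s-d_*)\ge0\quad\text{for all }s\in[-t,t].\tag{10}$$
If $|d_*|<t$ in a coordinate, then $x-D_*=xd_*/t$. If $d_*=t$, then $D_*=0$. If $d_*=-t$, then $D_*\ge2x$. In all three cases,
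$$(x-D_*)\,d_*\ge t\,\frac{(x-D_*)^2}{x+D_*}.$$

Convexity gives $\langle d_*,D_*\rangle\ge G(d_*)-G(0)$. Summing over coordinates and using (9),
$$t\sum_l\chi(x^l,D_*^l)\le\langle d_*,x-D_*\rangle\le R_\sigma.$$
Consequently,
$$\frac1K\sum_k\mathbb E\|x^k-D_*^k\|_1\le\sqrt{\frac{8\sqrt{KH}}{tK}}=O(\gamma).\tag{11}$$

**Step 3: Leaving out block $k$.** For $d=(d^l)_{l\ne k}$, let $G^k(w,d)$ be the unconditional expectation of $u_\tau$ when block $k$ is $w+\xi^k$ and each other block is $W^l+d^l$. Define
$$U_{k,\sigma}(w)=\min_{\|d\|_\infty\le t}\Big[G^k(w,d)+\sum_{l\ne k}\langle\varphi(d^l),\tilde x_k^l\rangle\Big].\tag{12}$$
If $\sigma$ is impossible when $e^k=0$, set $U_{k,\sigma}(w)=w(\emptyset)$ instead. Partial minimization preserves convexity, so $U_{k,\sigma}$ is a potential. It does not depend on $z^k$.

Let $(k,\sigma)$ be good. Write $U=U_{k,\sigma}$, $\tilde x=\tilde x_k$, and
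$$F_*=G(d_*)+\sum_{l\ne k}\langle\varphi(d_*^l),\tilde x^l\rangle.$$
Tilting block $k$ by $w-z^k$ turns it into $w+\xi^k$ unless $e^k=0$. Listing the tilt of block $k$ first, we get
$$|G^k(w,d)-G(w-z^k,d)|\le\gamma.$$
Taking $d=d_*^{-k}$ in (12) now gives
$$U(z^k)\le F_*+t+\gamma.\tag{13}$$

For any $w$ and $d$, the subgradient inequality at $d_*$ gives
$$G^k(w,d)\ge G(d_*)+\langle w-z^k,D_*^k\rangle-t-\gamma+\sum_{l\ne k}\langle d^l-d_*^l,D_*^l\rangle.$$
Consider one coordinate outside block $k$, and let $h=d-d_*$ there, so that $|h|\le2t$. By (10),
$$D_*h+\tilde x\big(\varphi(d)-\varphi(d_*)\big)\ \ge\ -2|x-\tilde x|\,|h|+\frac{\tilde xh^2}{2t}\ \ge\ -8t\,\frac{(x-\tilde x)^2}{x+\tilde x}.$$
For the last inequality, minimize over $h$ when $\tilde x\ge x/3$. Otherwise use $|h|\le2t$ and $|x-\tilde x|\ge(x+\tilde x)/2$.

Summing over coordinates,
$$U(w)\ge F_*+\langle w-z^k,D_*^k\rangle-t-\gamma-8t\sum_l\chi(x^l,\tilde x^l).$$
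Together with (13), this yields
$$\mathrm{gap}(U_{k,\sigma},z^k,x^k)\le2\|x^k-D_*^k\|_1+2t+2\gamma+8t\sum_l\chi(x^l,\tilde x_k^l).$$
Bad pairs have gap at most 4. By (8), (11) and the bound on $\kappa_k$, the gap averages $O(\gamma)$ over $k$ and $\sigma$.

**Step 4: Removing the probes.** Let
$$U_{k,\tau}=\mathbb E[U_{k,\sigma}\mid\tau,e^k=0],$$
or $w\mapsto w(\emptyset)$ if the conditioning event is impossible. This uses only the data listed in the lemma. The values of $\tau$ for which the event is impossible have total probability at most $\kappa_k$. Over the others, the triangle inequality gives
$$\mathbb E_\tau\big\|\mathrm{law}(\sigma\mid\tau)-\mathrm{law}(\sigma\mid\tau,e^k=0)\big\|_1\le2\kappa_k.$$
Now (1) gives (2). ∎

## B Omitted Proofs from Section 4

**Proof overview.** Lemma 3 holds because Gumbel noise smooths a deterministic menu. Lemma 4 follows [Dob16]: first count the possible menus, then reconstruct the actual one. For submodular bidders, the count in [Dob16] depends on the number of distinct prices, which is too large here. We avoid this dependence by counting only an envelope of the menu.

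### B.1 Proof of Lemma 3

Fix a minimizer $d$ in (12) at $w=z^k$, and fix the other blocks. The menu is deterministic, so the utility has the form $\max_S(w(S)+\xi^k(S)-p(S))$ for some $p$. If $\xi^k$ is replaced by $\theta^2g$, its expectation becomes
$$\theta^2\ln\sum_Se^{(w(S)-p(S))/\theta^2}+\text{constant}.$$
The second derivative of this function in direction $h$ is at most $\|h\|_\infty^2/\theta^2$. By (5), the replacement changes values by at most $\gamma=\theta^4$.

Average over the other blocks and over $\sigma$. The default potential $w(\emptyset)$ is linear, so it obeys the same bound. We obtain a lottery $y_0$ such that $U=U_{k,\tau}$ satisfies
$$U(z^k+h)\le U(z^k)+\langle h,y_0\rangle+\tfrac52\theta^4\quad\text{whenever }\|h\|_\infty\le\theta^3.$$
Taking $h=\theta^3\,\mathrm{sign}(x-y_0)$ gives
$$\|x-y_0\|_1\le\theta^{-3}\,\mathrm{gap}(U,z^k,x)+\tfrac52\theta.$$
Since $\mathrm{gap}(U,z^k,y)\le2\gamma$, the same bound gives $\|y-y_0\|_1\le\frac92\theta$. Add the two. ∎

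### B.2 Proof of Lemma 4

Fix the other bidders' valuations. Let $\mathcal O$ be the set of pairs $(T,p)$ of a bundle and a price that bidder $i$ can obtain. Define
$$q(S)=\theta|S|+\min\Big\{N,\ \min_{(T,p)\in\mathcal O,\ T\supseteq S}\big(p-\theta|T|\big)\Big\}.$$
Then $q$ takes values in $[-N,2N]$, its marginals are at least $\theta$, and $q(T)\le p$ for all $(T,p)\in\mathcal O$.

**The prices are correct.** Let $V$ be as in the lemma, and let $u\ge0$ be its utility. If the cap $N$ determines $q(S)$, then $V(S)-q(S)\le0\le u$. Otherwise, $V(S)-q(S)\le V(T)-p\le u$ for the minimizing pair $(T,p)$. The bundle received has $V-q\ge u$, so it is a maximizer.

**One price costs $C$ bits.** The other bidders simulate $M_\tau$, giving $i$ the additive valuation with value $3N+\theta$ per item of $S$ and $\theta$ per other item. If some $(T,p)\in\mathcal O$ has $T\supseteq S$ and $p-\theta|T|\le N$, the outcome attains the inner minimum. Otherwise the cap applies. The outcome shows which case holds.

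**There are few price functions.** Let $\nu$ be the largest power of two that is at most $\theta/(2N^2)$. For each size $j\ge1$ and each multiple $a$ of $\nu$ in $[-N,2N]$, let
$$\mathcal F=\{S:\ |S|=j,\ a\le q(S)<a+\nu\}.$$
Put $r_s=2^N(j-s)$ for $s<j$, and $r_s=2^{N+j-1-s}$ for $s\ge j$. Let $f(S)=2^Nj$ if $S$ contains a member of $\mathcal F$, and $f(S)=2^Nj-r_{|S|}$ otherwise.

The valuation $f$ is submodular. To check this, consider adding two items to $S$. If the resulting set contains no member of $\mathcal F$, use the convexity of $(r_s)$. If $S$ already contains one, all four values are equal. Otherwise $|S|\ge j-2$, and we use $r_{|S|}\ge2r_{|S|+1}$.

Let $h=q-a$ on $\mathcal F$ and $h=0$ elsewhere. By Observation 2,
$$V_{j,a}=4Nf+h+2\nu\psi_N$$
is a submodular grid valuation. Put $L=4N2^Nj+2\nu\psi_N([j])-a$. Then $V_{j,a}-q=L$ on $\mathcal F$, and $V_{j,a}-q\le L$ everywhere. Indeed, a proper superset of a member of $\mathcal F$ gains at most $2\nu N^2\le\theta$ in value and costs at least $\theta$ more. Every other set loses at least $4N$ in the term $4Nf$. Hence $V_{j,a}$ has utility at most $L$ in $M_\tau$.

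Define the *signature* of the others' profile to be $q(\emptyset)$ together with the transcripts of $M_\tau$ against all the $V_{j,a}$. There are at most $2^{O(CN^5)}$ signatures.

Suppose a second profile, with options $\mathcal O'$ and prices $q'$, has the same signature. By the rectangle property of protocols, each $V_{j,a}$ built from the first profile obtains the same outcome against both profiles. So every $(T,p')\in\mathcal O'$ satisfies $V_{j,a}(T)-p'\le L$. Choosing $(j,a)$ with $T\in\mathcal F$ gives $p'\ge q(T)$. For $T=\emptyset$, this follows from $q'(\emptyset)=q(\emptyset)$.

The function $q(S)-\theta|S|$ is monotone and at most $N$, so the definition of $q'$ gives $q'\ge q$. By symmetry, $q'=q$. There are therefore at most $2^b$ price functions, where $b=O(CN^5)$.

**Reconstruction.** The rest is Dobzinski's reconstruction argument, which we include because it is stated in [Dob16] for exact menus. A *box* is a product set of inputs of the other bidders.

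First suppose we have $\Lambda$ pairwise disjoint nonempty boxes, and want to find one containing the input. Any two have disjoint sides for some bidder. So if the input lies in a box $R$, some bidder's side of $R$ is disjoint from that bidder's sides of at least a $1/n$ fraction of the other boxes.

Ask for a bidder who can name a box with this property whose side contains its own input, and discard the boxes so excluded. If nobody can, no box contains the input. When one box remains, test it. This takes $\mathrm{poly}(n,\log\Lambda)$ bits.

Next suppose that every input lies in at most $r$ of the boxes. Apply the procedure above to the $r$-wise intersections, which are pairwise disjoint. If it finds nothing, restrict to the box of inputs consistent with the transcript, and repeat with $r-1$. This takes $\mathrm{poly}(n,r,\log\Lambda)$ bits.

Now let $\hat q(S)$ be the most common value of $q(S)$ among the price functions still possible. Call $S$ a *witness* if $q(S)\ne\hat q(S)$. Finding a witness and its price at least halves the number of possible functions, so this can happen at most $b$ times.

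Suppose every possible function has at most $2^s$ witnesses, starting from $s=N$. Sample each bundle with probability $\min\{1,c_0b/2^s\}$, for a large constant $c_0$. By Chernoff and union bounds, some sample contains $O(b)$ witnesses of every possible function, and at least one witness of every function that has more than $2^{s-1}$.

For the sampled bundles $S$, take the leaves of the single-price protocols whose output differs from $\hat q(S)$. These are at most $2^{N+C}$ boxes, and each possible input lies in $O(b)$ of them. The box search either finds a witness, or shows that all remaining functions have at most $2^{s-1}$ witnesses. If it finds none down to $s=0$, then $q=\hat q$. The total communication is $\mathrm{poly}(n,N,C)$. ∎
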